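# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR STATE CONSTRAINED CONTROL OF TRANSIENT MEMS

Claude

*Autonomous unpublished manuscript*

The plate equation for an electrostatically actuated microelectromechanical system (MEMS) becomes singular when the membrane touches the ground plate, which a pointwise bound on the deflection rules out. Clason and Kaltenbacher derived Fritz John conditions for the resulting tracking problem by relaxation, localization and a passage to the limit. We give a direct proof in their setting: dimension at most three, zero initial data, and a bound strictly between zero and the gap width. The linearized equation is of Volterra type and hence uniquely solvable at every feasible point, so the implicit function theorem and one separation argument suffice. The statement in their 2012 report needs three corrections (a sign, a mean value, and the time regularity of the adjoint state), and we show that each is necessary.

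## 1 INTRODUCTION

The deflection $y$ of a clamped MEMS membrane that starts at rest is described by

$$
\begin{cases}
y_{tt}+cy_t+dy+\rho\Delta^2y-\eta\Delta y+\dfrac{B(u)}{(1+y)^2}=0 & \text{in } Q=(0,T)\times\Omega,\\
y=\partial_\nu y=0 & \text{on } (0,T)\times\partial\Omega,\\
y=y_t=0 & \text{in } \{0\}\times\Omega.
\end{cases}
\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is open and bounded, $c,d\ge0$, and $\rho,\eta>0$. The load $B(u)$ is the product of a function of time, representing the voltage, and a function of space, representing the dielectric properties. At $y=-1$ the membrane meets the ground plate ("pull-in") and the equation loses its meaning. Given $y_d\in L^2(Q)$, $\alpha>0$ and $0<M<1$, one therefore considers

$$
\begin{cases}
\min\limits_{u\in\mathcal U,\ y\in\mathcal Y}\ J(u,y)=\dfrac12\|y-y_d\|_{L^2(Q)}^2+\dfrac\alpha2\|u\|_{\mathcal U}^2\\[1ex]
\text{s.t. (1.1) and } -y\le M \text{ in } \overline Q.
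\end{cases}
\tag{P}
$$

The state space $\mathcal Y$ is defined in section 2, and the control space is one of three Hilbert spaces:

(i) *dielectric properties:* $\mathcal U=L^2(\Omega)$ and $B(u)=\beta u$ for a given $\beta\in L^2(0,T)$;

(ii) *voltage:* $\mathcal U=L^2(0,T)$ and $B(u)=\beta u$ for a given $\beta\in L^2(\Omega)$;

(iii) *both:* $\mathcal U=L^2(\Omega)\times L^2_\diamond(0,T)$ and $B(v,\varphi)=v(1+\varphi)$, where $L^2_\diamond$ denotes the functions with mean zero.

First order conditions for (P) are the main result of [Clason and Kaltenbacher 2012, Theorems 4.5 and 4.6]. (Positivity of $M$ is tacit there; the proof uses an interior point of the state constraint set.) Since (1.1) is not well-posed for all controls, that work avoids the control-to-state map. It relaxes the nonlinearity as in [Bonnans and Casas 1989], localizes as in [Casas and Tröltzsch 2002], and applies the multiplier rule of [Alibert and Raymond 1998] to the relaxed problems. It then proves strong convergence of the relaxed minimizers and passes to the limit in renormalized multipliers. We know of no other proof.

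None of these steps is needed. The control-to-state map only has to exist near the minimizer, and it does, because the linearized equation is uniquely solvable for loads of any size. The report shows this solvability only for small loads. Once it is available in general, the multipliers come from separating two convex sets, and their nontriviality follows by testing the adjoint equation with the optimal state. We use only textbook functional analysis and no result of the report.

We keep the hypotheses of the two theorems. We also obtain their conclusions, except in three places where these are false as printed.

- The control equation has the wrong sign relative to the adjoint equation.
- In case (iii), the equation for $\varphi$ lacks the projection onto $L^2_\diamond(0,T)$.
- The adjoint state is claimed to lie in $C([0,T];L^2(\Omega))\cap C^1([0,T];H^{-2}(\Omega))$. It does lie in the first space and is Lipschitz continuous in $H^{-2}(\Omega)$. However, it lies in the second exactly when the multiplier charges no slice $\{t\}\times\Omega$ with $0<t<T$, and this can fail for every multiplier.

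These comments refer to the report of September 2012. A revised version of July 2013 announces the same method; we have not compared its statements.

The tools are not new. Closest in approach is [Meinlschmidt, Meyer, and Rehberg 2017], where a state constrained parabolic system without global solvability is treated by showing that the controls with global solutions form an open set. The implicit function theorem is applied to a semilinear wave equation in [Kunisch and Meinlschmidt 2019], and in graph norm spaces like the one below in, e.g., [Casas, Chrysafinos, and Mateos 2026]. The separation argument is classical, cf. [Casas 1993], as are the weighted norm of [Bielecki 1956] and the transposition method of [Lions and Magenes 1972]. Jumps of the adjoint are familiar from ordinary differential equations [Hartl, Sethi, and Vickson 1995]. Penalization remains useful for elliptic problems, whose linearization can be singular [Vexler 2026].

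Section 2 treats the linearized and adjoint equations, and section 3 proves existence and the optimality conditions. Section 4, on which the proof does not depend, justifies the three corrections.

## 2 STATE EQUATION

Let $H=L^2(\Omega)$, $V=H_0^2(\Omega)$ and $V^*=H^{-2}(\Omega)$, and write $(\cdot,\cdot)$ for the inner product of $L^2(Q)$. We set

$$
A=\rho\Delta^2-\eta\Delta+d:V\to V^*,\qquad L=\partial_t^2+c\,\partial_t+A,
$$

$$
\mathcal Y=\left\{y\in C([0,T];V)\cap C^1([0,T];H)\cap H^2(0,T;V^*): y(0)=y_t(0)=0\right\},
$$

and equip $V$ with the norm $\langle Av,v\rangle^{1/2}$. Since $n\le3$, functions in $V$ vanish on $\partial\Omega$ and $V\hookrightarrow C^{0,1/2}(\overline\Omega)$. The point evaluations $\delta_x\in V^*$ thus depend continuously on $x\in\overline\Omega$, and their norms are bounded by some $\kappa$.

We first recall Duhamel's formula. Let $(e_k)$ be an orthonormal basis of $H$ with $Ae_k=\lambda_ke_k$, and let $\zeta_k$ solve $\zeta_k''+c\zeta_k'+\lambda_k\zeta_k=0$ with $\zeta_k(0)=0$ and $\zeta_k'(0)=1$. The energy $(\zeta_k')^2+\lambda_k\zeta_k^2$ is nonincreasing and hence at most $1$ for $t\ge0$. Consequently,

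$$
E(t)v=\sum_k\zeta_k(t)\langle v,e_k\rangle e_k
$$

has norm at most $1$ from $H$ to $V$ and from $V^*$ to $H$, and its derivative $E'(t)$ has norm at most $1$ on $H$ and on $V^*$. Both families are strongly continuous by dominated convergence, with $E(0)=0$ and $E'(0)=I$.

For $f\in L^2(Q)$, set

$$
(Kf)(t)=\int_0^tE(t-s)f(s)\,ds.
$$

Then $Kf\in C([0,T];V)\cap C^1([0,T];H)$. Testing with each $e_k$ reduces $Ly=f$ to scalar initial value problems, which shows that $Kf$ is its unique solution in $\mathcal Y$; the bound on $y_{tt}$ is read off from the equation. Moreover,

$$
\|(Kf)(t)\|_{C(\overline\Omega)}\le\kappa\int_0^t\|f(s)\|_H\,ds.
\tag{2.1}
$$

Hence

$$
\mathcal W=\{y\in\mathcal Y: Ly\in L^2(Q)\},\qquad \|y\|_{\mathcal W}=\|Ly\|_{L^2(Q)},
$$

is a Hilbert space that embeds continuously into $\mathcal Y$ and into $C(\overline Q)$.

The next lemma is what replaces the relaxation. It requires neither smallness nor a sign of $q$.

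**Lemma 2.1.** *For every $q\in L^2(Q)$, the operator $L-q:\mathcal W\to L^2(Q)$ is an isomorphism.*

*Proof.* The operator is bounded, so it suffices to show that it is bijective. The solutions $z\in\mathcal W$ of $(L-q)z=f$ are precisely the fixed points of $z\mapsto K(qz+f)$ in $C(\overline Q)$. Put $g(t)=\kappa\int_0^t\|q(s)\|_H\,ds$. By (2.1) and $\int_0^tg'e^{2g}\,ds\le\frac12e^{2g(t)}$, this map is a contraction with constant $\frac12$ in the equivalent norm $\max_te^{-2g(t)}\|z(t)\|_{C(\overline\Omega)}$. ∎

We turn to the adjoint equation. Let $q,r\in L^2(Q)$ and $\mu\in\mathcal M(\overline Q)=C(\overline Q)^*$. We say that $p\in L^2(Q)$ solves

$$
p_{tt}-cp_t+Ap-qp=-r-\mu
$$

with homogeneous boundary and terminal conditions if

$$
(p,(L-q)z)=-(r,z)-\langle\mu,z\rangle\qquad\text{for all } z\in\mathcal W.
\tag{2.2}
$$

As $C_c^\infty(Q)\subset\mathcal W$, the equation then holds in the sense of distributions. We denote by $\mu_t\in V^*$ the restriction of $\mu$ to $\{t\}\times\Omega$, and set

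$$
\mathcal P=C([0,T];H)\cap W^{1,\infty}(0,T;V^*).
$$

**Lemma 2.2.** *Equation (2.2) has a unique solution $p$. It belongs to $\mathcal P$ and satisfies $p(T)=0$, $p_t(T-)=\mu_T$, and*

$$
p_t(t+)-p_t(t-)=-\mu_t\qquad\text{for } 0<t<T.
$$

*Furthermore, $p\in C^1([0,T];V^*)$ if and only if $\mu_t=0$ for all $t\in(0,T)$.*

*Proof.* Existence and uniqueness follow from Lemma 2.1 and the Riesz representation theorem in $L^2(Q)$.

Consider the finite measure $\sigma=(qp-r)\,dx\,dt-\mu$, and extend $E$ by zero to negative times. For $z=Kf$, equation (2.2) reads $(p,f)=\langle\sigma,Kf\rangle$. By symmetry of $E$, we have $(Kf)(s,x)=\int_0^T(E(s-t)\delta_x,f(t))_H\,dt$. Fubini's theorem thus gives

$$
p(t)=\int_{\overline Q}E(s-t)\delta_x\,d\sigma(s,x).
$$

The integrand is bounded and jointly continuous with values in $H$, so $p\in C([0,T];H)$ and $p(T)=0$. With values in $V^*$, the integrand is $\kappa$-Lipschitz in $t$ and has one-sided derivatives. By dominated convergence, $p$ is Lipschitz in $V^*$ with one-sided derivatives

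$$
p_t(t+)=-\int_{\{s>t\}}E'(s-t)\delta_x\,d\sigma,\qquad p_t(t-)=-\int_{\{s\ge t\}}E'(s-t)\delta_x\,d\sigma.
$$

The first expression is right continuous in $t$ and has the second as its left limit. Since $E'(0)=I$, their difference is $\int_{\{s=t\}}\delta_x\,d\sigma=-\mu_t$. The remaining claims follow. ∎

## 3 STATE CONSTRAINED OPTIMAL CONTROL

The three cases can be treated together. In each of them, $B:\mathcal U\to L^2(Q)$ is bounded linear or the sum of a bounded linear and a bounded bilinear map, and hence continuously differentiable. It also maps weakly convergent sequences to weakly convergent ones, as one sees by testing with products of a function of $t$ and a function of $x$. Every feasible pair satisfies

$$
y\in\mathcal W,\qquad\|y\|_{\mathcal W}\le(1-M)^{-2}\|B(u)\|_{L^2(Q)}.
\tag{3.1}
$$

**Theorem 3.1.** *Let $0<M<1$. In each of the cases (i)–(iii), problem (P) has a global minimizer.*

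*Proof.* The pair $(0,0)$ is feasible. By (3.1), a minimizing sequence $(u_k,y_k)$ is bounded in $\mathcal U\times\mathcal W$, and we may assume that it converges weakly to some $(u,y)$. Point evaluations are continuous on $\mathcal W$, so $y_k\to y$ pointwise and $-y\le M$. By dominated convergence, $\phi(1+y_k)^{-2}\to\phi(1+y)^{-2}$ in $L^2(Q)$ for each $\phi\in L^2(Q)$. Since $B(u_k)\rightharpoonup B(u)$, we can pass to the limit in (1.1). Weak lower semicontinuity of $J$ completes the proof. ∎

We now come to the main result. Local optimality refers to the norm of $\mathcal U\times\mathcal Y$.

**Theorem 3.2.** *Let $0<M<1$, and let $(u^*,y^*)$ be a local minimizer of (P) in one of the cases (i)–(iii). Then there are $\gamma\in\{0,1\}$, $\mu^*\in\mathcal M(\overline Q)$ and $p^*\in\mathcal P$ with $\gamma+\|p^*\|_{\mathcal P}>0$ and*

$$
\begin{cases}
p^*_{tt}-cp^*_t+dp^*+\rho\Delta^2p^*-\eta\Delta p^*-\dfrac{2B(u^*)}{(1+y^*)^3}\,p^*=-\gamma(y^*-y_d)-\mu^*,\\[2ex]
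\gamma\alpha(u^*,h)_{\mathcal U}=-\left(p^*,\dfrac{B'(u^*)h}{(1+y^*)^2}\right)\quad\text{for all } h\in\mathcal U,\\[2ex]
\langle\mu^*,y-y^*\rangle\le0\quad\text{for all } y\in C(\overline Q)\text{ with } -y\le M,
\end{cases}
\tag{3.2}
$$

*where the first equation is meant in the sense of (2.2). The measure $\mu^*$ is nonpositive and supported in the contact set $\{y^*=-M\}$, a compact subset of $(0,T]\times\Omega$. Moreover, $p^*\in C^1([0,T];V^*)$ if and only if $\mu^*_t=0$ for all $t\in(0,T)$.*

*Proof.* Since $1+y^*\ge1-M>0$ and $\mathcal W\hookrightarrow C(\overline Q)$, the map

$$
G(u,y)=Ly+B(u)(1+y)^{-2}
$$

is continuously differentiable from a neighborhood of $(u^*,y^*)$ in $\mathcal U\times\mathcal W$ to $L^2(Q)$. Its partial derivative $G_y(u^*,y^*)=L-q$, with $q=2B(u^*)(1+y^*)^{-3}\in L^2(Q)$, is an isomorphism by Lemma 2.1. The implicit function theorem yields a $C^1$ map $S$ from a neighborhood of $u^*$ to $\mathcal W$ with $S(u^*)=y^*$ and $G(u,S(u))=0$. For $z_h=S'(u^*)h$ and $j(u)=J(u,S(u))$, we have

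$$
(L-q)z_h=-\frac{B'(u^*)h}{(1+y^*)^2},\qquad j'(u^*)h=(y^*-y_d,z_h)+\alpha(u^*,h)_{\mathcal U}.
\tag{3.3}
$$

No $h$ satisfies both $j'(u^*)h<0$ and $y^*+z_h>-M$ on $\overline Q$. Otherwise, for small $s>0$ we would have $j(u^*+sh)<j(u^*)$ and, uniformly on $\overline Q$,

$$
S(u^*+sh)=(1-s)y^*+s(y^*+z_h)+o(s)\ge-M,
$$

contrary to local optimality. Thus the affine subspace $\{(j'(u^*)h,\,y^*+z_h):h\in\mathcal U\}$ of $\mathbb R\times C(\overline Q)$ misses the nonempty open convex set $\{(a,y):a<0,\ y>-M\}$. The Hahn–Banach theorem provides $(\gamma,\mu^*)\ne(0,0)$ with

$$
\gamma a+\langle\mu^*,y\rangle\le\gamma j'(u^*)h+\langle\mu^*,y^*+z_h\rangle\qquad\text{for all } a\le0,\ y\ge-M,\ h\in\mathcal U.
$$

Letting $a\to-\infty$ shows that $\gamma\ge0$, and we rescale so that $\gamma\in\{0,1\}$. The choice $a=0$, $h=0$ gives the last line of (3.2). The choice $a=0$, $y=y^*$ gives, by linearity in $h$,

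$$
\gamma j'(u^*)h+\langle\mu^*,z_h\rangle=0\qquad\text{for all } h\in\mathcal U.
\tag{3.4}
$$

Let $p^*$ solve (2.2) with $r=\gamma(y^*-y_d)$ and $\mu=\mu^*$. Its regularity is given by Lemma 2.2. Testing with $z_h$ and using (3.3) and (3.4), we obtain the second line of (3.2):

$$
-\left(p^*,\frac{B'(u^*)h}{(1+y^*)^2}\right)=-\gamma(y^*-y_d,z_h)-\langle\mu^*,z_h\rangle=\gamma\alpha(u^*,h)_{\mathcal U}.
$$

In the last line of (3.2), taking all $y\ge y^*$ shows that $\mu^*\le0$. Taking $y\equiv-M$ then shows that $\mu^*$ is supported in the contact set. This set avoids $t=0$ and $\partial\Omega$, where $y^*=0$.

Finally, suppose that $\gamma=0$ and $p^*=0$. Testing (2.2) with $z=y^*$ gives $0=\langle\mu^*,y^*\rangle=M\|\mu^*\|_{\mathcal M(\overline Q)}$, which contradicts $(\gamma,\mu^*)\ne(0,0)$. ∎

In particular, $\mu^*$ lies in the dual of $C([0,T];C_0(\Omega))$, which is written $\mathcal M(0,T;\mathcal M(\Omega))$ in [Clason and Kaltenbacher 2012]. It remains to spell out the control equation.

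### 3.1 CONTROL BY DIELECTRIC PROPERTIES OR VOLTAGE

In cases (i) and (ii) we have $B'(u^*)h=\beta h$. With $Z=(0,T)$ in case (i) and $Z=\Omega$ in case (ii), the second line of (3.2) becomes

$$
\gamma\alpha u^*=-\int_Z\frac{\beta p^*}{(1+y^*)^2}\,ds.
\tag{3.5}
$$

This gives Theorem 4.5 of the report in corrected form.

### 3.2 CONTROL BY DIELECTRIC PROPERTIES AND VOLTAGE

In case (iii) we have $u^*=(v^*,\varphi^*)$ and $B'(u^*)(v,\varphi)=v(1+\varphi^*)+v^*\varphi$. With $\Pi$ denoting subtraction of the mean over $(0,T)$, the second line of (3.2) becomes

$$
\gamma\alpha v^*=-\int_0^T\frac{(1+\varphi^*)p^*}{(1+y^*)^2}\,dt,\qquad
\gamma\alpha\varphi^*=-\Pi\int_\Omega\frac{v^*p^*}{(1+y^*)^2}\,dx.
\tag{3.6}
$$

Together with Theorem 3.1, this gives Theorem 4.6 of the report in corrected form.

## 4 NECESSITY OF THE CORRECTIONS

By a *solution of the optimality system* we mean a triple $(\gamma,\mu^*,p^*)$ that satisfies (3.2) with $\gamma\in\{0,1\}$ and $(\gamma,p^*)\ne(0,0)$. It does not matter if the last line is required only for $y\in\mathcal Y$, as in the report. Smooth variations of $y^*$ still show that $\mu^*$ vanishes on $(0,T]\times\Omega$ outside the contact set, and mass at $t=0$ or on $\partial\Omega$ does not enter the system. If $\mu^*=0$, then $\gamma=1$ by uniqueness in Lemma 2.2.

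One example in case (i) settles both the regularity and the sign. Let $\Omega=(-1,1)$, $T=1$, $c=d=0$ and $\rho=1$. Set $\omega=3\pi/4$, define $\ell>\omega$ by $\ell\tanh\ell=\omega$, and take $\eta=\ell^2-\omega^2$. Let $\psi$ be the multiple of

$$
\cos\omega x+\frac{\cosh\ell x}{\sqrt2\cosh\ell}
$$

with $\psi(0)=1$. Then $\psi\in V$ and $A\psi=\omega^2\ell^2\psi$. Since $\psi'''>0$ on $(0,1]$ and $\psi'(0)=\psi'(1)=0$, the even function $\psi$ decreases strictly on $[0,1]$, and $\psi''(0)<0$.

Choose $\theta\in C_c^\infty(0,1)$ with values in $[0,1]$ that equals $1$ only at $t=\frac12$, with $\theta''(\frac12)<0$. The function $w(t,x)=\theta(t)\psi(x)$ attains its maximum $1$ only at $(\frac12,0)$, where its Hessian is negative definite. The remaining data are

$$
\beta=\theta''+\omega^2\ell^2\theta,\qquad\alpha=\|\theta\|_{L^2(0,1)}^2,\qquad y_d=-2\varepsilon w,\qquad M=m\varepsilon.
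$$

**Proposition 4.1.** *For these data, the following holds at every global minimizer of (P).*

*(a) If $m<1$ is close enough to $1$ and then $\varepsilon>0$ is small enough, the optimality system has no solution with $p^*\in C^1([0,T];V^*)$, whichever sign is used in (3.5).*

*(b) If $m=2$ and $\varepsilon>0$ is small enough, it has no solution with the sign in (3.5) reversed.*

*Proof.* We begin by expanding the state. For $v\in H$ and $g\in C^2(\overline Q)$, the function $f=\beta vg\in C^2([0,1];H)$ vanishes near $t=0$. Hence $\partial_t^iKf=K\partial_t^if\in C([0,1];V)$ for $i\le2$. The equation $AKf=f-\partial_t^2Kf$ then gives $Kf\in C([0,1];H^4(\Omega))$. As $n=1$, it follows that

$$
\|K(\beta vg)\|_{C^2(\overline Q)}\le C\|v\|_H\|g\|_{C^2(\overline Q)}.
$$

For bounded $v$ and small $\varepsilon$, the map $y\mapsto-\varepsilon K(\beta v(1+y)^{-2})$ is therefore a contraction on a small ball of $C^2(\overline Q)$. With $Rv=K(\beta v)$, its fixed point satisfies

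$$
y=-\varepsilon Rv+O(\varepsilon^2)\quad\text{in } C^2(\overline Q).
\tag{4.1}
$$

This is the only solution of (1.1) for $u=\varepsilon v$ that stays above $-1$, because the difference of two such solutions solves $(L-q)z=0$ for some $q\in L^2(Q)$. Consequently,

$$
J(\varepsilon v,y)=\varepsilon^2j_0(v)+O(\varepsilon^3),\qquad j_0(v)=\tfrac12\|Rv-2w\|_{L^2(Q)}^2+\tfrac\alpha2\|v\|_H^2.
$$

We have $R\psi=w$ and $((Rv)(t),\psi)_H=\theta(t)(v,\psi)_H$. The adjoint of $R:H\to L^2(Q)$ thus satisfies $R^*w=\alpha\psi$, and

$$
\nabla j_0(v)=\alpha v+R^*(Rv-2w)=(\alpha+R^*R)(v-\psi).
\tag{4.2}
$$

Now let $(u^*,y^*)$ be a global minimizer, and write $u^*=\varepsilon v$. Comparison with $(0,0)$ bounds $v$. Put $m'=\min\{1,2m-1\}$, so that $0<m'<m$. By (4.1), the control $\varepsilon m'\psi$ is feasible for small $\varepsilon$. Comparing with it and using (4.2), we find

$$
\|v-\psi\|_H\le C(1-m')+C\sqrt\varepsilon.
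\tag{4.3}
$$

By the choice of $m$ and $\varepsilon$, we can thus make $-y^*/\varepsilon$ as close to $w$ in $C^2(\overline Q)$ as we wish. In (b), the contact set is then empty. In (a), the function $-y^*$ attains its maximum at a single point of $Q$, so the contact set contains at most this point.

Suppose that $\mu^*=0$, and hence $\gamma=1$. The coefficient $q=2\beta u^*(1+y^*)^{-3}$ is $O(\varepsilon)$ in $L^2(Q)$. With $K^*$ the adjoint of $K$ in $L^2(Q)$, equation (2.2) therefore gives

$$
p^*=\varepsilon K^*(Rv-2w)+O(\varepsilon^2)\quad\text{in } L^2(Q).
$$

The control equation becomes

$$
\alpha v\pm R^*(Rv-2w)=O(\varepsilon),
$$

where the upper sign corresponds to (3.5). The lower sign is impossible by (4.3), since the left hand side equals $2\alpha\psi\ne0$ at $v=\psi$. This proves (b).

With the upper sign, (4.2) yields $v=\psi+O(\varepsilon)$. Hence $-y^*(\frac12,0)=\varepsilon+O(\varepsilon^2)$, which exceeds $M$ in (a). So in (a), for either sign, $\mu^*$ is a nonzero multiple of a Dirac measure at a point of $Q$. By Lemma 2.2, $p^*_t$ has a jump. ∎

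The projection in (3.6) cannot be omitted either. Suppose that (3.6) holds without $\Pi$. Integrating the second equation in time gives $\int_Qv^*p^*(1+y^*)^{-2}=0$. Testing the two equations with $v^*$ and $\varphi^*$ then gives $\gamma\|v^*\|_H=\gamma\|\varphi^*\|_{L^2(0,T)}$.

Now fix $M$ and let $y_d=\varepsilon Kv_0$ with a time-independent $v_0\in H\setminus\{0\}$. For small $\varepsilon$, comparison with $(0,0)$ and (3.1) show that global minimizers are small in $\mathcal U\times\mathcal W$. The constraint is then inactive, $\gamma=1$, and $p^*$ is small. The second equation implies $\|\varphi^*\|_{L^2(0,T)}\le\frac12\|v^*\|_H$, so $u^*=0$. But $0$ is not optimal, since the reduced cost has derivative $\varepsilon\|Kv_0\|_{L^2(Q)}^2\ne0$ there in the direction $(v_0,0)$.

## 5 CONCLUSIONS

For the transient MEMS model with zero initial data and a state bound $0<M<1$, the state constraint keeps each feasible state uniformly away from the singularity, and the Volterra structure makes the linearization invertible there. Fritz John conditions for all three types of control then follow from the implicit function theorem and one separation, without auxiliary problems or limits of multipliers. The dimension of the control plays no role in the argument. As in the original result, the case $\gamma=0$ is not excluded. By (3.4), it cannot occur if some $h$ satisfies the linearized Slater condition $y^*+z_h>-M$ on $\overline Q$.
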